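# Density power divergence for integer-valued time series with exogenous covariates: the critical memory exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimum density power divergence estimation for count time series whose conditional mean depends on the infinite past of the counts and of exogenous covariates. Diop and Kengne (2020) proved asymptotic normality assuming more than four moments and Lipschitz coefficients of order $k^{-\gamma}$ with $\gamma>3/2$. We show that one moment suffices for the robust estimator under the usual count distributions. We then determine how far the exponent $3/2$ can be lowered when the law of the covariates is unknown. If the covariates form a contracting Markov chain of order $q$ in $[0,1]^{d_x}$, $d_x\ge2$, the critical exponent is
$$\frac32-\frac1{(q+1)d_x}.$$
Above it, the estimator computed from a simulated past is asymptotically normal, with the same covariance matrix as if the whole past were observed. Below it, there is a model in which no estimator is $\sqrt n$-consistent, and our estimator attains the best exponent of convergence that can be guaranteed.

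## 1 Introduction

Observation-driven models describe a count through its conditional mean given the past; see Ahmad and Francq (2016) and Davis and Liu (2016). Versions with exogenous covariates were developed by Agosto *et al.* (2016) and Aknouche and Francq (2021). Because likelihood methods are sensitive to outliers, Kang and Lee (2014) and Kim and Lee (2020) applied the minimum density power divergence estimator (MDPDE) of Basu *et al.* (1998) to count autoregressions.

The closest work to ours is Diop and Kengne (2020), who allow covariates and a nonlinear dependence on the infinite past. They prove consistency with more than three moments and Lipschitz coefficients $O(k^{-\gamma})$, $\gamma>1$. Their central limit theorem (their Theorem 2.2) requires more than four moments and $\gamma>3/2$.

The exponent $3/2$ comes from replacing the unobserved past by zeros. It also appears in Bardet and Wintenberger (2009) and in Robinson and Zaffaroni (2006), who discuss the bias to be expected below it. Slower decay has been handled in special models. Beran and Schützner (2009) treat LARCH processes at a rate slower than $\sqrt n$, and Bardet and Tchabo MBienkeu (2023) obtain the rate $\sqrt n$ for linear long-memory processes. Covariates raise a further difficulty: the effect of the missing past depends on their law, which the model does not specify.

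We improve the results of Diop and Kengne (2020) in three ways.

1. For Poisson, negative binomial and Bernoulli counts and any positive tuning parameter, their two limit theorems hold with a finite mean only (Theorems 2.1 and 2.2, Proposition 3.1).
2. If the law of the covariates can be estimated at rate $n^{-b}$ in a transport distance, simulating the past gives the same Gaussian limit for $\gamma>\max(1,3/2-b)$ (Theorem 2.3). For an unknown Markov chain of order $q$ in $[0,1]^{d_x}$, $d_x\geq2$, the condition becomes $\gamma>3/2-1/((q+1)d_x)$.
3. No estimator can improve this last threshold (Theorem 2.4).

To our knowledge, this dependence of the critical exponent on the covariates has not been identified before.

Several ingredients come from earlier work. Reconstructing presample values goes back to Box and Jenkins (1970), and iterated simulation for bias removal to Kuk (1995). Our estimator of the covariate law is a Markov bootstrap (Rajarshi, 1990), quantized like the adapted empirical measure of Backhoff *et al.* (2022), who obtain analogous rates from independent trajectories. Lemma 4.4 combines a self-normalized martingale bound of the type in Bercu and Touati (2008) with the information inequality used by Russo and Zou (2016). The lower bound uses priors with matching moments (Lepski *et al.*, 1999; Wu and Yang, 2016). It is motivated by the difficulty of estimating Wasserstein distances (Niles-Weed and Rigollet, 2022).

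Section 2 presents the model, the estimators and the main results. Section 3 checks the assumptions on examples, and Section 4 contains the proofs.

## 2 Model specification and estimation

### 2.1 Model formulation

Let $Z_t=(Y_t,X_t)$, $t\in\mathbb Z$, where $Y_t\in\mathbb N_0$ and $X_t$ lies in a closed convex set $\mathcal X\subset\mathbb R^{d_x}$ containing $0$. With $\mathcal F_t=\sigma(Z_s,\,s\le t)$, the model is
$$Y_t\mid\mathcal F_{t-1}\sim g(\cdot|\lambda_t(\theta^*)),\qquad \lambda_t(\theta)=f_\theta(Z_{t-1},Z_{t-2},\dots).\tag{2.1}$$
Here $g(\cdot|\lambda)$ is a known probability mass function with mean $\lambda$, whose support does not depend on $\lambda$. The mean ranges over a closed interval $\Lambda$ with $\inf\Lambda>0$. The parameter $\theta^*$ belongs to a compact set $\Theta\subset\mathbb R^d$. We write $\lambda_t=\lambda_t(\theta^*)$ and use the following notation.

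- $|\cdot|$ is the Euclidean norm, except that $|z|=|y|+|x|$ for $z=(y,x)$.
- $\|\cdot\|_2$ is the $L^2$ norm, $\|\cdot\|_\Theta$ is the supremum over $\theta\in\Theta$, and $\partial$ denotes differentiation in $\theta$.
- $\langle z\rangle=\sup_{k\geq1} k^{-1}\sum_{j=1}^k|z_j|$ for a sequence $z=(z_j)_{j\ge1}$.

The measurable function $f_\theta$ takes values in $\Lambda$ and is defined on sequences with $\langle z\rangle<\infty$. This includes almost every path of a stationary integrable process. The following Lipschitz conditions are those of Diop and Kengne (2020).

**Assumption $\mathbf A_i(\Theta)$** ($i=0,1,2$). The map $\theta\mapsto f_\theta(z)$ is $i$ times continuously differentiable, and
$$\|\partial^if_\theta(z)-\partial^if_\theta(z')\|_\Theta\le\sum_{k\ge1}\big(\alpha^{(i)}_{k,Y}|y_k-y_k'|+\alpha^{(i)}_{k,X}|x_k-x_k'|\big)$$
with summable non-negative coefficients. For $i=0$ we require $a:=\sum_k\alpha^{(0)}_{k,Y}<1$.

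We write $\mathbf A_i(\Theta,\gamma)$ if, in addition, $\alpha^{(i)}_{k,Y}+\alpha^{(i)}_{k,X}=O(k^{-\gamma})$. Throughout, $1<\gamma<2$; faster decay is covered by decreasing $\gamma$.

### 2.2 Minimum density power divergence estimator

Fix a tuning parameter $\alpha\ge0$. Put $\rho_0(y,\lambda)=-\log g(y|\lambda)$ and
$$\rho_\alpha(y,\lambda)=\sum_{y'\ge0}g(y'|\lambda)^{1+\alpha}-\Big(1+\frac1\alpha\Big)g(y|\lambda)^\alpha\qquad(\alpha>0).$$
We observe $Z_1,\dots,Z_n$, but not the past $P=(Z_0,Z_{-1},\dots)$. For a substitute $p=(p_1,p_2,\dots)$, set
$$\lambda_t(\theta;p)=f_\theta(Z_{t-1},\dots,Z_1,p_1,p_2,\dots),\qquad H_n(\theta;p)=\frac1n\sum_{t=1}^n\rho_\alpha(Y_t,\lambda_t(\theta;p)).$$
Let $\widehat\theta_{\alpha,n}(p)$ be a measurable minimizer of $H_n(\cdot\,;p)$ over $\Theta$. The estimator of Diop and Kengne is $\widehat\theta_{\alpha,n}=\widehat\theta_{\alpha,n}(0)$. Random substitutes $p^{(n)}$, which may depend on the data, are called *admissible* if $\langle p^{(n)}\rangle=O_P(1)$.

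Write $\ell_t(\theta)=\rho_\alpha(Y_t,\lambda_t(\theta))$ and $H_n(\theta)=H_n(\theta;P)$. Let $h_\alpha$ and $m_\alpha$ be the first and second derivatives of $\rho_\alpha$ in $\lambda$. Let $\bar h_t(\theta)$ and $\bar m_t(\theta)$ be the suprema of $|h_\alpha(Y_t,\lambda)|$ and $|m_\alpha(Y_t,\lambda)|$ over $\lambda\in\Lambda$ with $|\lambda-\lambda_t(\theta)|\le1$. Finally, put
$$G_t(\theta)=\bar h_t(\theta)+\bar m_t(\theta)|\partial\lambda_t(\theta)|.$$
We use the following conditions.

**(A0)** $(Z_t)$ is stationary and ergodic with $\mathbb E|Z_0|<\infty$, and $\lambda_0(\theta)=\lambda_0$ a.s. implies $\theta=\theta^*$.

**(A1)** Each $g(y|\cdot)$ is continuous. The supremum of $|\rho_\alpha(Y_0,\lambda)-\rho_\alpha(Y_0,\lambda_0)|$ over $\theta\in\Theta$ and $|\lambda-\lambda_0(\theta)|\le1$ is integrable.

**(A2)** $\theta^*$ is interior to $\Theta$, and $c^T\partial\lambda_0(\theta^*)=0$ a.s. implies $c=0$. We fix a closed ball $\mathcal V$ centred at $\theta^*$ such that the concentric ball of twice its radius lies in $\Theta$.

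**(A3)** $\rho_\alpha(y,\cdot)$ is $C^2$ for $y$ in the support. For all $\lambda$, $\sum_yh_\alpha(y,\lambda)g(y|\lambda)=0$ and $\sum_ym_\alpha(y,\lambda)g(y|\lambda)>0$.

**(A4)** $\mathbb E|\partial\ell_0(\theta^*)|^2<\infty$ and $\mathbb E\big\|\bar h_0(1+|\partial^2\lambda_0|)+\bar m_0(1+|\partial\lambda_0|^2)\big\|_{\mathcal V}<\infty$.

**(A5)** $\mathbb E\,G_0(\theta^*)^2<\infty$.

The integrability in (A1) is automatic for $\alpha>0$, since $\rho_\alpha$ is then bounded. Condition (A4) replaces the integrability conditions of Diop and Kengne, which involve the truncated means. We do not claim that it follows from their abstract conditions, but it follows from the bounds they use to verify them (Section 3.1).

**Theorem 2.1.** *Assume (A0), (A1) and $\mathbf A_0(\Theta,\gamma)$. Then $\widehat\theta_{\alpha,n}\to\theta^*$ a.s. For admissible $p^{(n)}$, $\widehat\theta_{\alpha,n}(p^{(n)})\to\theta^*$ in probability.*

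Put $S_n=\partial H_n(\theta^*)$ and
$$J_\alpha=\mathbb E\,\partial^2\ell_0(\theta^*),\qquad I_\alpha=\mathbb E\big[\partial\ell_0(\theta^*)\partial\ell_0(\theta^*)^T\big],\qquad\Sigma_\alpha=J_\alpha^{-1}I_\alpha J_\alpha^{-1}.$$

**Theorem 2.2.** *Assume (A0)–(A4), $\mathbf A_0(\Theta,\gamma)$, $\mathbf A_1(\Theta,\gamma)$ and $\mathbf A_2(\Theta)$. Then*
$$\widehat\theta_{\alpha,n}-\theta^*=-J_\alpha^{-1}S_n+o_P(n^{-1/2})+O_P(n^{1-\gamma}).$$
*In particular, $\sqrt n(\widehat\theta_{\alpha,n}-\theta^*)\xrightarrow{\mathcal D}\mathcal N_d(0,\Sigma_\alpha)$ if $\gamma>3/2$.*

The remainder $n^{1-\gamma}$ cannot be improved for this estimator (Section 3.3). To go below $3/2$ we change the substitute for the past.

### 2.3 Estimation with a simulated past

Let $Q(\cdot,\lambda)$ be the quantile function of $g(\cdot|\lambda)$, and let KL denote Kullback–Leibler divergence.

**(B1)** $Q$ is non-decreasing in $\lambda$, $\mathrm{KL}\big(g(\cdot|\lambda)\,\|\,g(\cdot|\lambda')\big)\le C(\lambda-\lambda')^2$ on $\Lambda$, and $\mathbb E(Y_0-\lambda_0)^2<\infty$.

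The ordering condition is that of Aknouche and Francq (2021). For $U$ uniform on $(0,1)$, it gives
$$\mathbb E|Q(U,\lambda)-Q(U,\lambda')|=|\lambda-\lambda'|.\tag{2.2}$$
Given a stationary integrable covariate process and independent i.i.d. uniform variables $(U_t)$, consider the equation
$$Y_t=Q\big(U_t,f_\theta(Z_{t-1},Z_{t-2},\dots)\big).\tag{2.3}$$
Its right side acts on integrable processes for which $Y_t$ is a fixed function of $(U_s,X_{s-1})_{s\le t}$. By (2.2), it is an $L^1$ contraction of ratio $a$. We call its fixed point the stationary solution.

**(B2)** $X_t=\mathsf x(\varepsilon_t,\varepsilon_{t-1},\dots)$ is square integrable, where the $\varepsilon_t$ are i.i.d. in a Polish space and independent of $(U_t)$. The counts are the stationary solution of (2.3) at $\theta^*$. Moreover,
$$\sum_{k\ge0}(\delta_k+k\delta_k^2)<\infty,$$
where $\delta_k$ is the $L^2$ norm of the change in $X_k$ when $\varepsilon_0$ is replaced by an independent copy (Wu, 2005).

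**(B3)** There is an estimator $\widehat{\mathbb Q}_n$ of the law $\mathbb Q$ of $(X_t)$ which is itself the law of a stationary integrable $\mathcal X$-valued process. Given the data, there is a coupling $(\widetilde X,X')$ of $\widehat{\mathbb Q}_n$ and $\mathbb Q$, measurable in the data, such that
$$\varrho_n:=\sup_t\mathbb E\big[|\widetilde X_t-X_t'|\ \big|\ Z_1,\dots,Z_n\big]=O_P(n^{-b})\quad\text{for some }b>0.$$

This is a rate in the distance of Gray *et al.* (1975). The coupling is used only in the proofs.

Choose an integer $K\geq1$ with $(K+1)(\gamma-1)>1/2$, and integers $M_n$ with $nM_n^{1-\gamma}\to0$. Start from $\theta^{(0)}=\widehat\theta_{\alpha,n}$. For $k=1,\dots,K$, proceed as follows.

1. Draw covariates at times $1-M_n,\dots,0$ from $\widehat{\mathbb Q}_n$, and draw new uniform variables.
2. Run (2.3) at these times with $\theta=\theta^{(k-1)}$, all earlier values being zero. Denote the resulting past, listed backwards from time $0$, by $\check P$.
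3. Set $\theta^{(k)}=\widehat\theta_{\alpha,n}(\check P)$.

The final estimator is $\widetilde\theta_{\alpha,n}=\theta^{(K)}$.

**Theorem 2.3.** *Assume (A0)–(A5), (B1)–(B3) and $\mathbf A_i(\Theta,\gamma)$ for $i=0,1,2$. Then*
$$\widetilde\theta_{\alpha,n}-\theta^*=-J_\alpha^{-1}S_n+o_P(n^{-1/2})+O_P(n^{1-\gamma-b}).$$
*In particular, if $\gamma>3/2-b$, then*
$$\sqrt n(\widetilde\theta_{\alpha,n}-\theta^*)\xrightarrow{\mathcal D}\mathcal N_d(0,\Sigma_\alpha).\tag{2.4}$$

### 2.4 Markov covariates with unknown dynamics

We now take the autoregressive covariates of Diop and Kengne (2020, Section 3.1), with bounded values and a known order $q\ge0$. The case $q=0$ is that of i.i.d. covariates.

**Assumption $\mathbf M(q)$.** $\mathcal X=[0,1]^{d_x}$, and $(X_t)$ is the stationary causal solution of $X_t=u(X_{t-1},\dots,X_{t-q};\varepsilon_t)$, where
$$\mathbb E|u(x;\varepsilon_0)-u(x';\varepsilon_0)|\le\sum_{k=1}^q\alpha_k(u)|x_k-x_k'|,\qquad \sum_{k=1}^q\alpha_k(u)<1.$$
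The innovations and counts are generated as in (B2). Neither $u$ nor the law of $\varepsilon_0$ is known.

Put
$$D=(q+1)d_x,\qquad D^+=qd_x+\max(d_x,2),$$
so that $D^+=D$ when $d_x\ge2$. Partition $\mathcal X$ into cubes of side $1/\lceil n^{1/D^+}\rceil$, and let $[x]$ be the centre of the cube containing $x$. Arrange $[X_1],\dots,[X_n]$ on a circle, and form the empirical law of the $n$ words of $q+1$ consecutive letters. Under this law, the first $q$ and the last $q$ letters have the same distribution. It therefore defines a stationary Markov chain of order $q$, whose law we take as $\widehat{\mathbb Q}_n$.

**Theorem 2.4.**

*(i) Assume (A0)–(A5), (B1), $\mathbf M(q)$ and $\mathbf A_i(\Theta,\gamma)$ for $i=0,1,2$. Then, for every $\epsilon>0$,*
$$\widetilde\theta_{\alpha,n}-\theta^*=O_P\big(n^{-1/2}+n^{1-\gamma-1/D^++\epsilon}\big),$$
*and (2.4) holds whenever $\gamma>3/2-1/D^+$.*

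*(ii) Let $D\ge3$ and $1<\gamma<3/2-1/D$. There is a function $\Phi$ with values in $[0,1]$ such that the Poisson model*
$$f_\theta(z)=\theta+\Phi(x_1,x_2,\dots),\qquad\Theta=[1,4],$$
*satisfies the assumptions of (i) for all $\theta^*\in[2,3]$ and all covariates satisfying $\mathbf M(q)$, and has the following property. For every sequence of estimators $T_n$, possibly randomized, there are a fixed $\theta^*\in[2,3]$ and a fixed covariate process satisfying $\mathbf M(q)$ for which*
$$\limsup_{n\to\infty}\mathbb P\big(|T_n-\theta^*|\ge n^{1-\gamma-1/D-\epsilon}\big)\ge\frac12\qquad\text{for every }\epsilon>0.$$
*In particular, $\sqrt n(T_n-\theta^*)$ is not tight.*

For $d_x\ge2$, the critical exponent is thus $3/2-1/D$, and the optimal exponent of convergence over the class is $\min(1/2,\gamma-1+1/D)$. Letting $q$ grow shows that, without a restriction on the covariates, no exponent below $3/2$ is sufficient for any estimator.

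The theorem does not decide $\sqrt n$-consistency at the critical value itself. For $d_x=1$ and $q\ge1$, it only places the critical exponent between $3/2-1/(q+1)$ and $3/2-1/(q+2)$.

## 3 Examples

From now on, $C$ denotes a finite constant that may change from line to line.

### 3.1 Exponential family distributions

Let $g$ be a one-parameter exponential family, with $\Lambda$ inside its open range of means. Denote the natural parameter by $\eta(\lambda)$ and the variance by $v(\lambda)$, and suppose $v\ge v_0>0$ on $\Lambda$. The family is stochastically ordered. Since $\eta'=1/v$,
$$\mathrm{KL}\big(g(\cdot|\lambda)\,\|\,g(\cdot|\lambda')\big)\le(\eta(\lambda)-\eta(\lambda'))(\lambda-\lambda')\le(\lambda-\lambda')^2/v_0 .$$
So (B1) reduces to $\mathbb E\,v(\lambda_0)<\infty$, which follows from (A0) for Poisson and Bernoulli counts.

Put $s=(y-\lambda)/v$. Its derivative in $\lambda$ is $s'=-(1+sv')/v$. Termwise differentiation gives
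$$h_\alpha=(1+\alpha)\Big[\sum sg^{1+\alpha}-sg^\alpha\Big],\qquad m_\alpha=(1+\alpha)\Big[\sum\big(s'+(1+\alpha)s^2\big)g^{1+\alpha}-(s'+\alpha s^2)g^\alpha\Big],\tag{3.1}$$
where the sums run over the support. Hence $\sum h_\alpha g=0$ and $\sum m_\alpha g=(1+\alpha)\sum s^2g^{1+\alpha}>0$, which is (A3).

Let $W=1+\sum_{i=0}^2\|\partial^i\lambda_0(\theta)\|_\Theta$. Under $\mathbf A_i(\Theta)$, $i=0,1,2$, the variable $W$ has every moment of order at least one that $Z_0$ has.

Condition (B0) of Diop and Kengne is a bound on $|v'|/v^2$. With such a bound on $\Lambda$, (3.1) gives $|h_\alpha|\le C(1+y+\lambda)$ and $|m_\alpha|\le C(1+y+\lambda)^2$. Then (A1) and (A4) hold with four moments, and (A5) with six. The usual distributions need much less.

**Proposition 3.1.** *Let $g$ be Poisson, negative binomial with known size, or Bernoulli with $\Lambda\subset(0,1)$. Assume (A0), (A2) and $\mathbf A_i(\Theta)$ for $i=0,1,2$. If $\alpha>0$, then (A1) and (A3)–(A5) hold without any further moment assumption. If $\alpha=0$, they hold when $\mathbb E|Z_0|^2<\infty$.*

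### 3.2 A nonlinear model with slowly decaying memory

Consider Poisson counts, $\alpha>0$, and
$$\lambda_t(\theta)=\theta_1+\theta_2\sum_{k\ge1}k^{-\gamma}\min(Y_{t-k},Y_{t-2k})+\theta_3\sum_{k\ge1}k^{-\gamma}|X_{t-k}-X_{t-2k}|.$$
Let $\Theta\subset(0,\infty)^3$ be compact, with $2\theta_2\sum_kk^{-\gamma}<1$ on $\Theta$. Then $\mathbf A_i(\Theta,\gamma)$ holds for $i=0,1,2$. Suppose that $\theta^*$ is interior, and that the constant $1$ and the two series are linearly independent random variables.

If the covariates are bivariate and satisfy $\mathbf M(1)$, then $D=4$. In this case (2.4) holds for $\gamma>5/4$, and $K=1$ suffices.

If instead $X_t=\varphi X_{t-1}+\sigma\varepsilon_t$ is a stationary Gaussian autoregression, take for $\widehat{\mathbb Q}_n$ the Yule–Walker fit. Driving both processes with the same innovations gives $\varrho_n\le\sum_{k\ge0}|\widehat\sigma\widehat\varphi^k-\sigma\varphi^k|=O_P(n^{-1/2})$. Theorem 2.3 then gives (2.4) for every $\gamma>1$.

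### 3.3 The effect of a zero past

Take Poisson counts, $\alpha=0$, $X_t\equiv1$ and $f_\theta(z)=\theta+\sum_kk^{-\gamma}x_k$, with $\gamma<3/2$. The counts are i.i.d. with some mean $\lambda$, and $J_0=1/\lambda$. With $r_t=\sum_{k\ge t}k^{-\gamma}$,
$$\partial H_n(\theta^*;0)-S_n=-\frac1n\sum_{t=1}^n\frac{Y_tr_t}{\lambda(\lambda-r_t)}.$$
Chebyshev's inequality and Lemma 4.2(c) below give
$$n^{\gamma-1}(\widehat\theta_{0,n}-\theta^*)\to\frac1{(\gamma-1)(2-\gamma)}\quad\text{in probability}.$$

## 4 Proofs of the main results

We use two facts about a non-negative sequence $w=(w_j)_{j\ge1}$. If $(r_j)$ is non-negative and non-increasing, summation by parts gives
$$\sum_{j\le n}r_jw_j\le\langle w\rangle\sum_{j\le n}r_j,\qquad n\le\infty.\tag{4.1}$$
If $w$ is stationary, the maximal ergodic inequality gives $\mathbb P(\langle w\rangle>L)\le\mathbb Ew_1/L$.

Put $R_t(p,p')=\sum_{j\ge1}(t-1+j)^{-\gamma}|p_j-p_j'|$, which is non-increasing in $t$. Under $\mathbf A_i(\Theta,\gamma)$, (4.1) yields
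$$\|\partial^i\lambda_t(\theta;p)-\partial^i\lambda_t(\theta;p')\|_\Theta\le CR_t(p,p')\le C(\langle p\rangle+\langle p'\rangle)\,t^{1-\gamma}.\tag{4.2}$$

### 4.1 Proof of Theorem 2.1

**Lemma 4.1.** *Under the assumptions of Theorem 2.1, for each $L$, the quantity $\sup_{\langle p\rangle\le L}\|H_n(\theta;p)-H_n(\theta)\|_\Theta$ is bounded by random variables that tend to zero a.s.*

**Proof.** The map $\rho_\alpha(Y_t,\cdot)$ is continuous; for $\alpha>0$, apply Scheffé's lemma to the series. Let $\omega_t(\epsilon)$ be the supremum of $|\rho_\alpha(Y_t,\lambda)-\ell_t(\theta)|$ over $\theta\in\Theta$ and $|\lambda-\lambda_t(\theta)|\le\epsilon$. It is finite for all $\epsilon$, and decreases to zero as $\epsilon\downarrow0$ by uniform continuity on compact sets. By (A1), it is integrable for $\epsilon\le1$.

By (4.2), the quantity in the lemma is at most $n^{-1}\sum_{t\le n}\omega_t\big(C(L+\langle P\rangle)t^{1-\gamma}\big)$. By the ergodic theorem, the upper limit of this average is a.s. at most $\mathbb E\,\omega_0(\epsilon)$, for every $\epsilon\in(0,1]$. Let $\epsilon\downarrow0$. ∎

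By (A1) and the uniform ergodic theorem, $H_n(\theta)-H_n(\theta^*)$ converges a.s., uniformly on $\Theta$, to the continuous function $\mathbb E[\ell_0(\theta)-\ell_0(\theta^*)]$. Conditioning on $\mathcal F_{-1}$ identifies this limit with the expected density power divergence between $g(\cdot|\lambda_0)$ and $g(\cdot|\lambda_0(\theta))$.

This divergence is non-negative and vanishes only for equal distributions (Basu *et al.*, 1998). Equal distributions have equal means, so (A0) makes $\theta^*$ the unique minimizer. Both assertions follow from Lemma 4.1 and the compactness of $\Theta$. ∎

### 4.2 Proof of Theorem 2.2

For admissible $p^{(n)}$, put $\bar\theta_n=\widehat\theta_{\alpha,n}(p^{(n)})$ and $\Psi_n(\theta)=\partial H_n(\theta;p^{(n)})-\partial H_n(\theta)$. Define also
$$\Gamma_t(\theta;p)=|\lambda_t(\theta;p)-\lambda_t(\theta)|+|\partial\lambda_t(\theta;p)-\partial\lambda_t(\theta)|.$$

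**Lemma 4.2.** *Under the assumptions of Theorem 2.2, $J_\alpha$ is positive definite and $\sqrt nS_n\xrightarrow{\mathcal D}\mathcal N_d(0,I_\alpha)$. Moreover:*

*(a) $\bar\theta_n-\theta^*=-(J_\alpha^{-1}+o_P(1))\big(S_n+\Psi_n(\bar\theta_n)\big)$.*

*(b) Uniformly in $\theta\in\mathcal V$, $|\Psi_n(\theta)|\le n^{-1}\sum_{t\le n}G_t(\theta)\Gamma_t(\theta;p^{(n)})+O_P(n^{-1})$.*

*(c) Under $\mathbf A_2(\Theta,\gamma)$, (a) also holds with $\Psi_n(\theta^*)$ in place of $\Psi_n(\bar\theta_n)$.*

**Proof.** We have $\partial\ell_t=h_\alpha\partial\lambda_t$ and $\partial^2\ell_t=m_\alpha\partial\lambda_t\partial\lambda_t^T+h_\alpha\partial^2\lambda_t$. By (A3) and (A4), the variables $\partial\ell_t(\theta^*)$ are stationary, ergodic, square integrable martingale differences. This gives the limit of $\sqrt nS_n$. At $\theta^*$ we also have
$$J_\alpha=\mathbb E\big[\mathbb E(m_\alpha(Y_0,\lambda_0)|\mathcal F_{-1})\,\partial\lambda_0\partial\lambda_0^T\big],$$
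which is positive definite by (A2) and (A3).

(a) By Theorem 2.1, $\bar\theta_n\in\mathcal V$ with probability tending to one. On this event,
$$0=S_n+\Big(\int_0^1\partial^2H_n\big(\theta^*+s(\bar\theta_n-\theta^*)\big)ds\Big)(\bar\theta_n-\theta^*)+\Psi_n(\bar\theta_n).\tag{4.3}$$
By (A4), the uniform ergodic theorem and consistency, the integral tends to $J_\alpha$ in probability.

(b) Work on the event $\{\langle p^{(n)}\rangle+\langle P\rangle\le L\}$, whose probability is arbitrarily close to one for large $L$. By (4.2), there is a deterministic $t_L$ such that $|\lambda_t(\theta;p^{(n)})-\lambda_t(\theta)|\le1$ for $t>t_L$. For such $t$, the mean value theorem bounds the difference of the two scores by $G_t(\theta)\Gamma_t(\theta;p^{(n)})$. By (4.2) and continuity, the first $t_L$ differences are bounded by a finite random variable that depends on neither $n$ nor $\theta$.

(c) The Hessian of the $t$-th term is a continuous function of $(\lambda_t,\partial\lambda_t,\partial^2\lambda_t)$. By (A4), its supremum over $\theta\in\mathcal V$ and over perturbations of this triple of size at most one is integrable. Now (4.2) holds for $i=0,1,2$, so the proof of Lemma 4.1 gives $\|\partial\Psi_n\|_{\mathcal V}=o_P(1)$. Insert $\Psi_n(\bar\theta_n)=\Psi_n(\theta^*)+o_P(1)(\bar\theta_n-\theta^*)$ in (4.3). ∎

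Take $p^{(n)}=0$. The sequence $\|G_t\|_{\mathcal V}$ is stationary and integrable. Hence (b), (4.1) and (4.2) give $\|\Psi_n\|_{\mathcal V}=O_P(n^{1-\gamma})$, and Theorem 2.2 follows from (a). ∎

### 4.3 Proof of Theorem 2.3

The main step is to show that replacing $P$ by an independent copy causes square summable errors. The observations depend on $P$, so a variance bound is not enough. We first prove an exponential bound, and then control the information that the observations carry about $P$.

Put $\xi_t=(U_t,\varepsilon_t)$ and $\mathcal G_t=\sigma(\xi_s,\,s\le t)$. Let $\mathcal L$ be the class of measurable real functions $F$ with $\mathbb E|F(P)|<\infty$ and
$$|F(p)-F(p')|\le\sum_{j\ge1}j^{-\gamma/2}|p_j-p_j'|.$$

**Lemma 4.3.** *There is an integrable, $\mathcal G_0$-measurable variable $B\geq0$ such that, for all $F\in\mathcal L$ and $L>0$,*
$$\operatorname{Var}F(P)\le\mathbb EB,\qquad\mathbb E\Big[\mathbf 1_{\{B\le L\}}\exp\Big(\frac{(F(P)-\mathbb EF(P))^2}{4L}\Big)\Big]\le\sqrt2 .$$

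**Proof.** A superscript $[s]$ indicates that $\xi_s$ has been replaced by an independent copy. For $k\ge0$, put
$$e_{s,k}=\mathbb E\big[|Z_{s+k}-Z^{[s]}_{s+k}|\ \big|\ \mathcal G_s\big],\qquad y_k=\Big\|\mathbb E\big[|Y_{s+k}-Y^{[s]}_{s+k}|\ \big|\ \mathcal G_s\big]\Big\|_2 .$$
The number $y_k$ does not depend on $s$, and $y_0\le2\|Y_0-\lambda_0\|_2$. For $k\ge1$, apply (2.2) to $U_{s+k}$ and then use $\mathbf A_0(\Theta)$. This gives
$$y_k\le\sum_{i=1}^k\big(\alpha^{(0)}_{i,Y}y_{k-i}+\alpha^{(0)}_{i,X}\delta_{k-i}\big).$$
Summing over a finite range of $k$ and using $a<1$ shows that $\sum_ky_k<\infty$. Therefore $\sum_k\|e_{0,k}\|_2<\infty$.

For $s\le0$, consider the martingale differences
$$\beta_s=\mathbb E[F(P)|\mathcal G_s]-\mathbb E[F(P)|\mathcal G_{s-1}]=\mathbb E[F(P)-F(P^{[s]})\mid\mathcal G_s].$$
They satisfy
$$|\beta_s|\le\bar\beta_s:=\sum_{k=0}^{-s}(1-s-k)^{-\gamma/2}e_{s,k},$$
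and $\bar\beta_s$ does not depend on $F$. Set $B=\sum_{s\le0}\big(\bar\beta_s^2+\mathbb E[\bar\beta_s^2|\mathcal G_{s-1}]\big)$. By Minkowski's inequality and Young's convolution inequality,
$$\mathbb EB\le2\Big(\sum_jj^{-\gamma}\Big)\Big(\sum_k\|e_{0,k}\|_2\Big)^2<\infty .$$
Backward martingale convergence and the zero–one law give $\sum_{s\le0}\beta_s=F(P)-\mathbb EF(P)$ a.s. The variance bound follows by orthogonality.

The inequality $e^{x-x^2/2}\le1+x+x^2/2$ holds for all real $x$. For every real $r$, it implies
$$\mathbb E\Big[\exp\Big(r\beta_s-\frac{r^2}2\big(\beta_s^2+\mathbb E[\beta_s^2|\mathcal G_{s-1}]\big)\Big)\ \Big|\ \mathcal G_{s-1}\Big]\le1 .$$
Multiply these exponentials over $-N\le s\le0$, take expectations, and let $N\to\infty$. Fatou's lemma gives
$$\mathbb E\big[\mathbf 1_{\{B\le L\}}e^{r(F(P)-\mathbb EF(P))}\big]\le e^{r^2L/2}.$$
Integrating in $r$ against the law $\mathcal N(0,1/(2L))$ gives the second bound. ∎

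**Lemma 4.4.** *Let $\phi$ be a measurable real function with $|\phi(z)-\phi(z')|\le C_\phi\sum_kk^{-\gamma}|z_k-z_k'|$. Let $P'$ be a copy of $P$ independent of $(\xi_t)_{t\in\mathbb Z}$. Then*
$$\sum_{t\ge1}\big(\phi(Z_{t-1},\dots,Z_1,P)-\phi(Z_{t-1},\dots,Z_1,P')\big)^2<\infty\quad a.s.$$

**Proof.** *Step 1: separating the covariates from their past.* For $t\ge1$, put $\bar X_t=\mathbb E[X_t|\varepsilon_1,\dots,\varepsilon_t]\in\mathcal X$ and $\bar Z_t=(Y_t,\bar X_t)$. Revealing $\varepsilon_0,\varepsilon_{-1},\dots$ in turn writes $X_t-\bar X_t$ as a sum of orthogonal terms, with $L^2$ norms at most $\delta_t,\delta_{t+1},\dots$. Hence $\mathbb E|X_t-\bar X_t|^2\le\sum_{k\ge t}\delta_k^2$. By Young's inequality, the variables $\chi_t=\sum_{k=1}^{t-1}k^{-\gamma}|X_{t-k}-\bar X_{t-k}|$ satisfy
$$\sum_t\mathbb E\chi_t^2\le C\sum_kk\delta_k^2<\infty.\tag{4.4}$$

For a deterministic string $z$ of length $t-1$, put $\bar\phi(z)=\mathbb E\phi(z,P)$. Define
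$$\Delta_t(\phi,p)=\phi(\bar Z_{t-1},\dots,\bar Z_1,p)-\bar\phi(\bar Z_{t-1},\dots,\bar Z_1).$$
The $t$-th difference in the lemma is bounded by $|\Delta_t(\phi,P)|+|\Delta_t(\phi,P')|+2C_\phi\chi_t$. Since $(t-1+j)^2\ge tj$,
$$\text{the function }p\mapsto t^{\gamma/2}\phi(z,p)/C_\phi\text{ belongs to }\mathcal L\text{ for every such string }z.\tag{4.5}$$
By independence and Lemma 4.3, $\mathbb E\Delta_t(\phi,P')^2\le Ct^{-\gamma}$, which is summable. It remains to treat $\Delta_t(\phi,P)$.

*Step 2: a reference law.* Fix $L$ such that $A=\{B\le L\}$ has positive probability, and let $\mathbb P_A=\mathbb P(\cdot|A)$. Put $\Xi=(\xi_s)_{s\le0}$ and $O_t=(Y_s,\varepsilon_s)_{1\le s\le t}$. With $f=f_{\theta^*}$, let $\bar\lambda_t=\bar f(\bar Z_{t-1},\dots,\bar Z_1)$. This is a function of $O_{t-1}$ with values in $\Lambda$.

Define a law $\bar{\mathbb P}$ as follows. The variable $\Xi$ has its $\mathbb P_A$-law. Given $(\Xi,O_{t-1})$, the variables $Y_t$ and $\varepsilon_t$ are independent, $Y_t$ has law $g(\cdot|\bar\lambda_t)$, and $\varepsilon_t$ has its original law. Under $\bar{\mathbb P}$, each $O_t$ is independent of $\Xi$. The law $\mathbb P_A$ has the same description with $\lambda_t$ in place of $\bar\lambda_t$, because $A\in\mathcal G_0$ and $\lambda_t$ is a function of $(\Xi,O_{t-1})$.

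Let $\mathcal I_t$ be the Kullback–Leibler divergence of the $\mathbb P_A$-law of $(\Xi,O_t)$ from its $\bar{\mathbb P}$-law. Then $\mathcal I_0=0$. Since $|\lambda_t-\bar\lambda_t|\le|\Delta_t(f,P)|+C\chi_t$, the chain rule and (B1) give
$$\mathcal I_t\le\mathcal I_{t-1}+C\,\mathbb E_A\Delta_t(f,P)^2+C\,\mathbb E_A\chi_t^2.\tag{4.6}$$

*Step 3: the information stays bounded.* Put $\psi_t=t^\gamma\Delta_t(\phi,P)^2/(4LC_\phi^2)$. Under $\bar{\mathbb P}$, condition on $O_{t-1}$ and use (4.5) and Lemma 4.3. This gives $\bar{\mathbb E}e^{\psi_t}\le\sqrt2/\mathbb P(A)$. The entropy inequality $\mathbb E_A\psi_t\le\mathcal I_{t-1}+\log\bar{\mathbb E}e^{\psi_t}$ then yields
$$\mathbb E_A\Delta_t(\phi,P)^2\le Ct^{-\gamma}(1+\mathcal I_{t-1}),\tag{4.7}$$
where $C$ depends on $L$ and $\phi$, but not on $t$. Insert (4.7), with $\phi=f$, in (4.6):
$$1+\mathcal I_t\le(1+Ct^{-\gamma})(1+\mathcal I_{t-1})+C\,\mathbb E\chi_t^2 .$$
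Since $\gamma>1$, the product $\prod_t(1+Ct^{-\gamma})$ converges. Together with (4.4), this shows that $\sup_t\mathcal I_t<\infty$.

Now (4.7) gives $\sum_t\Delta_t(\phi,P)^2<\infty$ a.s. on $A$. Let $L\to\infty$. ∎

We return to Theorem 2.3 and analyse the $k$-th pass, assuming inductively that $\theta^{(k-1)}$ is consistent. Let $\mathcal H$ be generated by $(\xi_t)_{t\in\mathbb Z}$ and the earlier passes. We may work on the event $\{\theta^{(k-1)}\in\mathcal V\}\in\mathcal H$.

*Coupling with an exact copy.* Given $\mathcal H$, draw $(\widetilde X,X')$ from the coupling in (B3), and independently draw the uniform variables of this pass. Using these same uniform variables, let $\widetilde Z$ and $Z'$ be the stationary solutions of (2.3) for $(\theta^{(k-1)},\widetilde X)$ and $(\theta^*,X')$. Denote their pasts at time $0$ by $\widetilde P$ and $P'$. Then $P'$ is a copy of $P$ independent of $\mathcal H$.

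The quantity $e=\sup_t\mathbb E[|\widetilde Y_t-Y_t'|\mid\mathcal H]$ is finite. By (2.2), $\mathbf A_0(\Theta)$ and the mean value theorem,
$$e\le ae+C\varrho_n+|\theta^{(k-1)}-\theta^*|\,\mathbb E\|\partial\lambda_0\|_{\mathcal V}.$$
Therefore
$$\mathbb E[R_t(\widetilde P,P')\mid\mathcal H]\le Ct^{1-\gamma}\big(\varrho_n+|\theta^{(k-1)}-\theta^*|\big).\tag{4.8}$$
Also $\kappa_n:=\mathbb E[|\widetilde Z_0|\mid\mathcal H]=O_P(1)$. The maximal ergodic inequality, applied conditionally, gives $\langle\widetilde P\rangle=O_P(1)$.

*The finite run.* Write $M=M_n$. Let $\check Z$ be the run used by the algorithm, driven by $\widetilde X$ and the same uniform variables. Put $u_t=\mathbb E[|\check Z_t-\widetilde Z_t|\mid\mathcal H]$. Then $u_t=\kappa_n$ for $t\le-M$, and
$$u_t\le\sum_{j\ge1}\alpha^{(0)}_{j,Y}u_{t-j}+\kappa_n\sum_{j\ge t+M}\alpha^{(0)}_{j,X}\qquad(-M<t\le0).$$
By induction, $u_t\le C\kappa_n$ for all $t\le 0$. For any integer $r\ge1$ and $t>r-M$, it follows that
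$$u_t\le a\max_{1\le j\le r}u_{t-j}+C\kappa_nr^{1-\gamma}.$$
Take $r=\lceil\sqrt M\rceil$ and iterate $\lfloor M/(2r)\rfloor$ times. We obtain $u_t\le C\kappa_nM^{(1-\gamma)/2}$ for $t>-M/2$. Consequently,
$$\sup_tR_t(\check P,\widetilde P)=R_1(\check P,\widetilde P)=O_P(M^{(1-\gamma)/2})=o_P(n^{-1/2}).\tag{4.9}$$
Moreover, $\langle\check P\rangle\le\langle\widetilde P\rangle+\sum_{j\le M}j^{-1}|\check P_j-\widetilde P_j|$. Splitting the sum at $M/2$ shows that its conditional mean is at most $C\kappa_n$. Thus $\check P$ is admissible, and $\theta^{(k)}$ is consistent.

*The score.* Write $G_t=G_t(\theta^*)$ and $\Gamma_t'=\Gamma_t(\theta^*;P')$. Lemma 4.2(b), (4.1) and (4.2) give
$$|\Psi_n(\theta^*)|\le\frac1n\sum_{t\le n}G_t\Gamma_t'+\frac{C\langle G\rangle}n\sum_{t\le n}\big(R_t(\widetilde P,P')+R_t(\check P,\widetilde P)\big)+O_P(n^{-1}).$$
The law of $(G_t,\Gamma_t')_{t\ge1}$ does not depend on $n$. Applying Lemma 4.4 to $f_{\theta^*}$ and to the coordinates of $\partial f_{\theta^*}$ gives $\sum_t(\Gamma_t')^2<\infty$ a.s. For a fixed sequence with this law and any $T$, the Cauchy–Schwarz inequality and the ergodic theorem yield
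$$\limsup_n\frac1{\sqrt n}\sum_{t\le n}G_t\Gamma_t'\le\|G_0\|_2\Big(\sum_{t>T}(\Gamma_t')^2\Big)^{1/2}\quad\text{a.s.}$$
By (A5), the right side tends to zero as $T\to\infty$. The first term in the bound on $\Psi_n(\theta^*)$ is therefore $o_P(n^{-1/2})$. With (4.8), (4.9) and Lemma 4.2(c), we obtain
$$\theta^{(k)}-\theta^*=-J_\alpha^{-1}S_n+o_P(n^{-1/2})+O_P\Big(n^{1-\gamma}\big(n^{-b}+|\theta^{(k-1)}-\theta^*|\big)\Big).$$
Starting from Theorem 2.2, induction on $k$ gives
$$\theta^{(k)}-\theta^*=-J_\alpha^{-1}S_n+o_P(n^{-1/2})+O_P\big(n^{1-\gamma-b}+n^{(k+1)(1-\gamma)}\big).$$
For $k=K$, the last power of $n$ is $o(n^{-1/2})$. ∎

### 4.4 Proof of Theorem 2.4

Let $\mathcal W$ be the Wasserstein distance of order one. Let $\mu_N$ be the empirical measure of $N$ independent draws from a law $\mu$ on $[0,1]^k$. Theorem 1 of Fournier and Guillin (2015) and the bounded differences inequality of McDiarmid (1989) give
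$$\mathbb E\mathcal W(\mu_N,\mu)\le\begin{cases}C_kN^{-1/k},&k\ge3,\\ C_kN^{-1/2}\log(1+N),&k\le2,\end{cases}\qquad\mathbb P\big(\mathcal W(\mu_N,\mu)>\mathbb E\mathcal W(\mu_N,\mu)+x\big)\le e^{-2Nx^2/k}.\tag{4.10}$$
Here $C_k\ge1$ depends only on $k$.

**Proof of (i).** Under $\mathbf M(q)$, the $L^1$ effect on $X_k$ of replacing $\varepsilon_0$ decays geometrically. Since $X_k$ is bounded, so does $\delta_k$, and (B2) holds. By Theorem 2.3, it suffices to construct a coupling with $\varrho_n=O_P(n^{-1/D^+}\log n)$.

Call a string $c$ of $q$ cube centres a *context*. There are at most $Cn^{qd_x/D^+}$ contexts. Let $N_c$ be the number of occurrences of $c$ on the circle, and $\widehat\Pi_c$ the empirical law of the next letter. Let $\Pi_c$ be the law of $u(c;\varepsilon_0)$. We first bound
$$e_n=\frac1n\sum_cN_c\,\mathcal W(\widehat\Pi_c,\Pi_c).$$

Put $c_t=([X_{t-1}],\dots,[X_{t-q}])$. Let $N_c'$ count the times $q<t\le n$ with $c_t=c$, and let $\nu_c$ be the empirical law of $u(c;\varepsilon_t)$ over these times. Since $\sum_c(N_c-N_c')=q$, the convexity of $\mathcal W$ gives
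$$e_n\le\frac Cn+\frac1n\sum_{t=q+1}^n\big|[X_t]-u(c_t;\varepsilon_t)\big|+\frac1n\sum_cN_c'\,\mathcal W(\nu_c,\Pi_c).$$
By $\mathbf M(q)$, the second term has expectation at most $Cn^{-1/D^+}$.

The event $\{c_t=c\}$ is determined by $(\varepsilon_s)_{s<t}$. Hence the innovations at the successive visits to $c$ form an i.i.d. sequence, which we complete by independent copies if there are finitely many visits. Put $d'=\max(d_x,2)$. Apply (4.10) with $x=N^{-1/2}\log n$, and take a union bound over all $c$ and all $N\le n$. With probability tending to one,
$$\mathcal W(\nu_c,\Pi_c)\le C(N_c')^{-1/d'}\log n\quad\text{for all }c\text{ with }N_c'\ge1 .$$
By concavity,
$$\frac1n\sum_c(N_c')^{1-1/d'}\le C\big(n^{qd_x/D^+-1}\big)^{1/d'}=Cn^{-1/D^+}.$$
Thus $e_n=O_P(n^{-1/D^+}\log n)$.

Now condition on the data. For each context $c$ with $N_c>0$, choose a joint law of $(\widetilde x,\varepsilon')$ such that $\varepsilon'$ has the law of $\varepsilon_0$ and $(\widetilde x,u(c;\varepsilon'))$ is an optimal coupling of $\widehat\Pi_c$ and $\Pi_c$. For fixed $n$, the rounded data take finitely many values, so these choices are measurable.

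Draw $\widetilde X$ from $\widehat{\mathbb Q}_n$, and let $\widetilde c_t$ be its context at time $t$. Given $\widetilde X$, draw the variables $\varepsilon_t'$ independently, each from the conditional law of $\varepsilon'$ given $\widetilde x=\widetilde X_t$ in the joint law attached to $\widetilde c_t$. By the Markov property, $\varepsilon_t'$ has the law of $\varepsilon_0$ and is independent of $(\widetilde X_s,\varepsilon_s')_{s<t}$. The process $X_t'=\mathsf x(\varepsilon_t',\varepsilon_{t-1}',\dots)$ therefore has law $\mathbb Q$.

Comparing both $\widetilde X_t$ and $X'_t$ with $u(\widetilde c_t;\varepsilon_t')$ gives
$$\varrho_n\le e_n+\varrho_n\sum_k\alpha_k(u).$$
Hence $\varrho_n\le Ce_n$, which proves (i). ∎

**Proof of (ii).** We hide a sequence of bits $\sigma_j$ in the law of the covariates. The bit $\sigma_j$ cannot be learned from $n_j$ observations. However, $\Phi$ reads it from a slightly longer stretch of the unobserved past, and turns it into a shift of the intercept.

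*Step 1: the covariate processes.* For integers $m_j$ to be chosen, set
$$n_j=m_j^D,\qquad r_j=\frac{4^{-j}}{m_j},\qquad\eta_j=\frac{r_j}{16(q+1)},\qquad L_j=(q+1)\lceil\log n_j\rceil,$$
$$\Delta_j=\frac{2^{-j(q+1)}\eta_j}{L_j},\qquad N_j=\big\lceil(6C_D/\Delta_j)^D\big\rceil,\qquad k_j=(2q+1)N_j,\qquad\tau_j=\frac{N_j^{1-\gamma}\Delta_j}3 .$$
Choose $m_j\ge e^{j^2}$ inductively so that $n_j\ge2k_{j-1}$ for $j\geq2$. Then $N_j\ge n_j$ and $\sum_j\tau_j<1$. Also $\Delta_j=n_j^{-1/D+o(1)}$ and $N_j=n_j^{1+o(1)}$, so
$$\tau_j=n_j^{1-\gamma-1/D+o(1)}.\tag{4.11}$$

Let $\mathsf S_j$ be a grid of $m_j^{d_x}$ points with mesh $r_j$ in $[2\cdot4^{-j},3\cdot4^{-j}]^{d_x}$. We call the $n_j$ elements of $\mathsf S_j^{q+1}$ the *cells of level $j$*. A configuration $\omega$ consists of bits $\sigma_j\in\{0,1\}$ and weights $w_c\in[0,1]$, such that $L_jw_c$ is an integer of parity $\sigma_j$ for each cell $c$ of level $j$.

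Let $\varepsilon_t=(\zeta_t,V_t)$ be i.i.d., with independent components. The variable $V_t$ is uniform on $(0,1)$. To draw $\zeta_t$, choose $j\ge1$ with probability $2^{-j}$ and then a uniform point of $\mathsf S_j$. With $\mathbf e$ the first basis vector, define
$$X_t=\begin{cases}\zeta_t+\eta_j\mathbf e\,\mathbf 1\{V_t<w_c\},&\text{if }c=(\zeta_t,\dots,\zeta_{t-q})\text{ is a cell of level }j,\\ \zeta_t,&\text{if }(\zeta_t,\dots,\zeta_{t-q})\text{ is not a cell}.\end{cases}$$

This process satisfies $\mathbf M(q)$. To see this, put $\varphi_s(x)=\min\{1,(2-4|x-s|/r_j)^+\}$ for $s\in\mathsf S_j$. These functions are $4/r_j$-Lipschitz, at most one of them is non-zero at any point, and $\varphi_s(X_t)=\mathbf 1\{\zeta_t=s\}$. Hence $X_t=u(X_{t-1},\dots,X_{t-q};\varepsilon_t)$, where, for $s_0\in\mathsf S_j$,
$$u(x;s_0,v)=s_0+\eta_j\mathbf e\,\mathbf 1\Big\{v<\sum_{s_1,\dots,s_q\in\mathsf S_j}w_{(s_0,\dots,s_q)}\prod_{k=1}^q\varphi_{s_k}(x_k)\Big\}.$$
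The sum is $8/r_j$-Lipschitz in each $x_k$. Integrating over $v$, we may take $\alpha_k(u)=8\eta_j/r_j=1/(2(q+1))$.

Let $\mu_\omega$ be the law of $(X_0,\dots,X_{-q})$ on $[0,1]^D$. We claim that
$$\sigma_j(\omega)\ne\sigma_j(\omega')\quad\Longrightarrow\quad\mathcal W(\mu_\omega,\mu_{\omega'})\ge\Delta_j.\tag{4.12}$$
Each cell $c$ of level $j$ has probability $2^{-j(q+1)}/n_j$ under both laws. Split the possible words with $(\zeta_0,\dots,\zeta_{-q})=c$ into two sets, according to whether $X_0=\zeta_0$. Each set is at distance at least $\eta_j$ from all possible words outside it. Since $|w_c-w_c'|\ge1/L_j$, one of the two sets has an excess $\mu_\omega$-mass of at least $2^{-j(q+1)}/(n_jL_j)$. Any coupling must move this mass by at least $\eta_j$. Summing over the $n_j$ cells proves (4.12).

*Step 2: the function $\Phi$.* For a sequence $x$, let $\nu_j(x)$ be the empirical measure of the $N_j$ words
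$$(x_k,\dots,x_{k+q}),\qquad k=k_j+1+i(2q+1),\quad0\le i<N_j .$$
Put
$$\Phi_j(x)=N_j^{1-\gamma}\min\Big\{\frac{\Delta_j}3,\ \Big(\inf_{\omega:\,\sigma_j(\omega)=0}\mathcal W(\nu_j(x),\mu_\omega)-\frac{\Delta_j}3\Big)^+\Big\},\qquad\Phi=\sum_{j\ge1}\Phi_j .$$
The function $\Phi_j$ takes values in $[0,\tau_j]$ and depends only on the lags in $(k_j,2k_j]$. These intervals are disjoint. At each such lag $k$, its Lipschitz constant is at most $N_j^{-\gamma}\le Ck^{-\gamma}$. Hence $f_\theta=\theta+\Phi$ satisfies $\mathbf A_i(\Theta,\gamma)$ for $i=0,1,2$. The means are bounded and $\partial f_\theta=1$, so Section 3.1 gives the remaining assumptions of (i).

Take $x=(X_{t-1},X_{t-2},\dots)$ under configuration $\omega$. The $N_j$ words depend on disjoint sets of innovations, so they are i.i.d. with law $\mu_\omega$. We have $\Delta_j/6\ge C_DN_j^{-1/D}$ and $D\ge3$. By (4.10), $\mathcal W(\nu_j(x),\mu_\omega)\le\Delta_j/3$ except with probability at most $\exp(-2N_j^{1/3}/D)$. Together with (4.12), this gives
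$$\mathbb P_\omega\big(\Phi_j(X_{t-1},X_{t-2},\dots)\ne\sigma_j\tau_j\big)\le\exp(-2N_j^{1/3}/D).$$

Associate with $\omega$ the parameter $\theta_\omega=3-\sum_j\sigma_j\tau_j\in[2,3]$, and fix $j$. Outside an event of probability at most $n_j\sum_{i\ge j}\exp(-2N_i^{1/3}/D)$, which tends to zero as $j\to\infty$, we have
$$\lambda_t=3+\sum_{i<j}\big(\Phi_i(X_{t-1},X_{t-2},\dots)-\sigma_i\tau_i\big)\qquad\text{for all }1\le t\le n_j.\tag{4.13}$$
Recall that $2k_{j-1}\le n_j$. When (4.13) holds, the sample $(Z_1,\dots,Z_{n_j})$ therefore equals a fixed function of $(\sigma_i)_{i<j}$, $(U_t)_{1\le t\le n_j}$ and $(X_t)_{-n_j<t\le n_j}$.

*Step 3: the bit $\sigma_j$ cannot be learned.* Put a prior on $\omega$ under which the levels are independent. At level $j$, the bit $\sigma_j$ is fair. Given $\sigma_j$, the variables $L_jw_c$ are i.i.d. Binomial$(L_j,1/2)$ conditioned to have parity $\sigma_j$. We have
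$$\sum_{i=0}^L(-1)^i\binom Li\,i^r=0\qquad(0\le r<L).$$
Hence the prior moments of $w_c$ of order less than $L_j$ do not depend on $\sigma_j$.

Condition on the other levels of $\omega$ and on $(\zeta_t)$. Suppose that a cell $c$ of level $j$ occurs $r$ times for $-n_j<t\le n_j$. The probability of any pattern of its $r$ indicators is a polynomial of degree $r$ in $w_c$. So, if every cell of level $j$ occurs fewer than $L_j$ times, the law of $(X_t)_{-n_j<t\le n_j}$, averaged over the weights of level $j$, does not depend on $\sigma_j$.

If a cell occurs at least $L_j$ times, it occurs at least $l=\lceil\log n_j\rceil$ times in one residue class of $t$ modulo $q+1$. Within a class the occurrences are independent, and each has probability at most $1/(2n_j)$. The probability that this happens for some cell is at most
$$(q+1)\,n_j\binom{2n_j}l(2n_j)^{-l}\le\frac{(q+1)\,n_j}{l!}\longrightarrow0 .$$
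Combine this with (4.13). Given the other levels, the two averaged laws of $(Z_1,\dots,Z_{n_j})$ for $\sigma_j=0$ and $\sigma_j=1$ are at total variation distance $o(1)$, uniformly in those levels.

*Step 4: conclusion.* Given the other levels, the two possible values of $\theta_\omega$ differ by $\tau_j$. An estimate cannot be at distance less than $\tau_j/2$ from both. Hence the prior mean of
$$\pi_j(\omega)=\mathbb P_\omega\big(|T_{n_j}-\theta_\omega|\ge\tau_j/2\big)$$
is at least $1/2-o(1)$. By the reverse Fatou lemma, the prior mean of $\limsup_j\pi_j(\omega)$ is at least $1/2$. Thus $\limsup_j\pi_j(\omega)\ge1/2$ for some $\omega$, and (4.11) completes the proof. ∎

### 4.5 Proof of Proposition 3.1

We first use the positivity of the mean, through the classical inequality of Glaeser (1963). Let $r$ be the radius of $\mathcal V$. For $\theta\in\mathcal V$, a unit vector $c$ and $0<x\le r$, Taylor's formula gives
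$$0\le\lambda_0(\theta+xc)\le\lambda_0(\theta)+x\,c^T\partial\lambda_0(\theta)+x^2W/2 .$$
Take $c$ opposite to the gradient and $x=r\sqrt{\lambda_0(\theta)/W}$. This yields
$$|\partial\lambda_0(\theta)|^2\le C\lambda_0(\theta)W\qquad(\theta\in\mathcal V).\tag{4.14}$$
Recall that $\mathbb EW<\infty$, and that (A3) was checked in Section 3.1. In the Bernoulli case, $\rho_\alpha$, $h_\alpha$, $m_\alpha$ and $\lambda$ are bounded, so (4.14) gives the result.

For the other two families, $v\ge\lambda$ and $|v'|\le C\sqrt v$ on $\Lambda$. For $k\geq2$, the $k$-th cumulant is $O(v^{k/2})$. Indeed, it equals $\lambda$ in the Poisson case, and it is a polynomial of degree $k$ in $\lambda$ in the negative binomial case. Thus $\sum_y|\sqrt v\,s|^kg$ is bounded on $\Lambda$ for every $k$. Also $|s'|\le C(1+\sqrt v|s|)/v$.

Let $\alpha>0$. Taking $k=j/\alpha$ shows that $|\sqrt v\,s|^jg^\alpha$ is bounded in $(y,\lambda)$ for $j=1,2$. By (3.1),
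$$|h_\alpha|\le C\lambda^{-1/2},\qquad|m_\alpha|\le C\lambda^{-1}.$$
Since $\inf\Lambda>0$, the same bounds hold for $\bar h_0(\theta)$ and $\bar m_0(\theta)$ with $\lambda=\lambda_0(\theta)$. By (4.14), each variable in (A4) and (A5) is at most $CW$. Condition (A1) is automatic.

Let $\alpha=0$. Since $v'/v\le2/\lambda$, we have $|h_0|\le1+y/\lambda$ and $|m_0|\le C(1+y/\lambda)/\lambda$. By (4.14), the suprema in (A1) and (A4) are at most $C(1+Y_0)W$, which is integrable when $\mathbb E|Z_0|^2<\infty$. At $\theta^*$, we have $\mathbb E[h_0^2|\mathcal F_{-1}]\le1/\lambda_0$ and $\mathbb E[(Y_0/\lambda_0)^2|\mathcal F_{-1}]\le C$. So the conditional means of $|\partial\ell_0(\theta^*)|^2$ and $G_0(\theta^*)^2$ are at most $CW$. ∎
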